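\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\check{X}}
\newcommand{\op}{\mathrm{op}}

\title[Short Proofs for Low-Rank Compression]{Short Proofs of Recovery
Guarantees for Low-Rank Compression of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Compressing a layer of a trained neural network can be modeled as recovering a
nearly low-rank matrix from noisy data. Zhang and Saab proved three guarantees
in this model, the hardest of which concerns data observed through a ReLU. We
give a short, self-contained proof of that theorem. The gradient of the
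log-likelihood at the true matrix is a conditional expectation of the noise, so
Jensen's inequality controls it, and the curvature is bounded below by one
elementary integral. No symmetrization, contraction, truncation or comparison
of divergences is needed. The estimator is unchanged, while the logarithmic
factor in the error bound disappears and the failure probability becomes
exponentially small. The two linear theorems follow in a few lines each.
\end{abstract}
\maketitle

\section{Introduction}

Much of the cost of storing and running a deep network comes from its weight
matrices, and a common remedy is to replace them by low-rank matrices fitted to
a sample of data. Zhang and Saab \cite{ZS} analyzed this procedure as a recovery
problem. Their analysis culminates in a nonlinear recovery theorem, in which
only the outputs of the activation function are observed. The purpose of this
paper is to prove that theorem by an elementary argument.

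\subsection{Setting and notation}
We consider a single layer. The rows of a nonzero matrix
$\Xc\in\R^{d_1\times d}$ are its inputs, $M\in\R^{d\times d_2}$ is the unknown
weight matrix, and $Y=\Xc M$ is the pre-activation. These matrices are
deterministic. We put $k=\rank\Xc\le\min\{d,d_1\}$. For an estimator $\hat M$ we
always write
\[
\hat Y=\Xc\hat M,\qquad \Delta=\hat Y-Y .
\]
The ReLU $\rho(t)=\max\{t,0\}$ is applied to matrices entry by entry. The
Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and
$\|\cdot\|_*$. Also, $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and
$\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

As in \cite{ZS}, $Y$ is called \emph{approximately rank-$r$} when
$\|Y\|_*\le\|Y\|_\infty\sqrt{rd_1d_2}$. If moreover $\|Y\|_\infty\le\alpha$,
then $M$ belongs to
\[
\Omega=\bigl\{N\in\R^{d\times d_2}:\ \|\Xc N\|_*\le\alpha\sqrt{rd_1d_2},\ \
\|\Xc N\|_\infty\le\alpha\bigr\}.
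\]

A random matrix $S$ is \emph{$\tau$-sub-Gaussian} if
$\E e^{\langle A,S\rangle}\le e^{\tau^2\|A\|_F^2/2}$ for every fixed $A$. A
matrix with independent $\mathcal N(0,\tau^2)$ entries has this property. By
Hoeffding's lemma, so does a matrix with independent mean-zero entries in
$[-\tau,\tau]$. We use one standard fact about such matrices, proved for
completeness as Lemma~\ref{lem:net}: for any $n\ge k+d_2$, with probability at
least $1-e^{-2n}$,
\begin{equation}\label{eq:noise}
\langle S,\Xc N\rangle\le 6\tau\sqrt n\,\|\Xc N\|_*
\qquad\text{for all }N\in\R^{d\times d_2}.
\end{equation}

\subsection{Background and motivation}
In the nonlinear problem one observes $Z=\rho(Y+G)$, with $G$ Gaussian, and
maximizes the likelihood over $\Omega$. The proof in
\cite[Appendices A and B]{ZS} compares the log-likelihood with its expectation
uniformly over $\Omega$. This takes symmetrization, the contraction principle,
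and moment bounds for the norm of a random sign matrix. Since contraction
requires a Lipschitz constant, the noise is also truncated, at the price of a
logarithm. The expected log-likelihood is then related to the Frobenius error
through a second-derivative estimate, the Kullback--Leibler divergence and the
Hellinger distance.

All of this can be avoided, because the negative log-likelihood is strongly
convex in the pre-activation on the feasible set for \emph{every} value of $Z$.
The only random object left to estimate is its gradient at the single point
$Y$. For unit variance, that gradient is exactly $-\E[G\mid Z]$. It therefore
satisfies the same sub-Gaussian bound as $G$, whatever $Y$ is.

\subsection{Contributions}
Our main result is the nonlinear theorem of \cite{ZS}, in a stronger form that
the short proof yields directly.

\begin{theorem}[Abridged version of Theorem~\ref{thm:nonlinear}]\label{thm:short}
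Suppose $\Xc M$ is approximately rank-$r$, $\|\Xc M\|_\infty\le\alpha$, and
$Z=\rho(\Xc M+G)$, where $G$ has independent $\mathcal N(0,\sigma^2)$ entries.
With probability at least $1-e^{-2(d_1+d_2)}$, every maximizer $\hat M$ of the
likelihood over $\Omega$ satisfies
\[
\frac{\|\Xc M-\Xc\hat M\|_F^2}{d_1d_2}\le
24\,\alpha\sigma\,e^{\alpha^2/(2\sigma^2)}\sqrt{\frac{r(d_1+d_2)}{d_1d_2}} .
\]
\end{theorem}

This implies the original statement, including its explicit dependence on
$\alpha$ and $\sigma$ (Remark~\ref{rem:compare}), and removes its factor
$\sqrt{\log(d_1d_2)}$. The full version also allows $\rank\Xc+d_2$ in place of
$d_1+d_2$. We recover the two linear theorems of \cite{ZS} from
\eqref{eq:noise} as well, so that all three guarantees rest on the same
probabilistic estimate.

\subsection{Limitations}
We keep the modeling assumptions of \cite{ZS}. In particular, the results
concern one layer at a time, and the nonlinear estimator requires Gaussian noise
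of known variance. We prove no lower bounds and have not optimized the
constants.

\subsection{Organization}
Section~\ref{sec:related} credits the ideas we use. The linear theorems occupy
Section~\ref{sec:strong} and the beginning of Section~\ref{sec:weak}.
Theorem~\ref{thm:short} is proved in Section~\ref{sec:nonlinear}, which does not
depend on them. Appendix~\ref{app:net} contains the proof of \eqref{eq:noise}.

\section{Related Work}\label{sec:related}

The models, the estimators and the original forms of the three theorems are due
to Zhang and Saab \cite{ZS}. Their treatment of approximately low-rank matrices
follows the work of Davenport, Plan, van den Berg and Wootters \cite{DPBW} on
one-bit matrix completion. We know of no other proof of their nonlinear theorem.
Its likelihood is that of Tobin's censored regression model \cite{Tobin}, whose
sparse high-dimensional version is analyzed in \cite{JZ}. Maximum likelihood
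recovery from ReLU observations with a random bias is studied in \cite{MR}.

Weighing the curvature of a loss against a dual norm of its gradient is a
standard strategy, and we claim no novelty for it; see \cite{NW} for linear
observations and \cite{Lafond} for exponential families. The closest instance
is due to Bhaskar and Javanmard \cite{BJ}, who treat one-bit observations under
an exact rank constraint and also state a curvature bound for the probit link.
They bound each entry of the gradient by a constant depending on $\alpha$, and
then invoke a spectral norm theorem for matrices with bounded entries. For ReLU
observations the gradient is unbounded, and our proof makes no estimate of its
entries at all.

Instead we use Fisher's identity, by which the score of incomplete data is the
conditional expectation of the score of the complete data; see \cite{Louis}.
Barnes, Han and \"Ozg\"ur \cite{BHO} combine this identity with sub-Gaussianity
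to bound the Fisher information of quantized samples. Finally, the curvature in
our problem is the derivative of the Gaussian hazard rate, which classically
lies between $0$ and $1$ \cite{Sampford}. We verify the identity and prove the
quantitative curvature bound directly, so none of these works is needed to check
the argument.

\section{Recovery Under a Strong Low Rank Assumption}\label{sec:strong}

We begin with a weight matrix of exactly low rank. In the two linear theorems,
the data $\widetilde Y$ stand for the pre-activation $XW$ of the pretrained
network.

\begin{theorem}[First Recovery Theorem]\label{thm:one}
Suppose $\rank M=r$ and $\widetilde Y=\Xc M+G+E$, where $G$ is
$\tau$-sub-Gaussian and $\|E\|_\op^2\le\epsilon d_1$. With probability at least
$1-e^{-2(d+d_2)}$, every minimizer $\hat M$ of $\|\widetilde Y-\Xc N\|_F$ subject
to $\rank N\le r$ satisfies
\[
\frac{\|\Xc M-\Xc\hat M\|_F^2}{d_1d_2}\le
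576\,\tau^2\,\frac{r(d+d_2)}{d_1d_2}+16\epsilon .
\]
\end{theorem}

\begin{proof}
Since $M$ is feasible, $\|G+E-\Delta\|_F^2\le\|G+E\|_F^2$. Expand the square,
apply \eqref{eq:noise} to $G$ with $n=d+d_2$, and use
$\|\Delta\|_*\le\sqrt{2r}\|\Delta\|_F$:
\[
\|\Delta\|_F^2\le2\langle G+E,\Delta\rangle
\le2\bigl(6\tau\sqrt n+\sqrt{\epsilon d_1}\bigr)\sqrt{2r}\,\|\Delta\|_F .
\]
Hence $\|\Delta\|_F^2\le16r(36\tau^2n+\epsilon d_1)$, and the claim follows
because $r\le d_2$.
\end{proof}

This contains \cite[Theorem 3.1]{ZS}. There the entries of $G$ are i.i.d.\
sub-Gaussian with variance $\sigma^2$, and the ratio $\tau/\sigma$ is absorbed
into the implied constant.

\section{Recovery Under a Weak Low Rank Assumption}\label{sec:weak}

From now on we assume only that $M\in\Omega$. The set
$\Psi=\{\Xc N:N\in\Omega\}$ is the intersection of two norm balls with a
subspace, so it is compact and convex. Each estimator below minimizes a
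differentiable function $\mathcal L$ of $\Xc N\in\Psi$. Minimizers therefore
exist, and every minimizer $\hat Y$ satisfies
\begin{equation}\label{eq:opt}
\langle\nabla\mathcal L(\hat Y),\Delta\rangle\le0,
\qquad \|\Delta\|_*\le2\alpha\sqrt{rd_1d_2}.
\end{equation}
The first inequality holds because the segment from $\hat Y$ to $Y$ is feasible.
The second is the triangle inequality.

\begin{theorem}[Second Recovery Theorem]\label{thm:two}
Suppose $M\in\Omega$ and $\widetilde Y=\Xc M+G+E$, where $G$ has independent
mean-zero entries in $[-\beta,\beta]$ and $\|E\|_F^2\le\epsilon d_1d_2$. Let
$n\ge k+d_2$. With probability at least $1-e^{-2n}$, every minimizer $\hat M$ of
$\|\widetilde Y-\Xc N\|_F$ over $\Omega$ satisfies
\[
\frac{\|\Xc M-\Xc\hat M\|_F^2}{d_1d_2}\le
24\,\alpha\beta\sqrt{\frac{rn}{d_1d_2}}+\epsilon .
\]
\end{theorem}

\begin{proof}
For $\mathcal L(A)=\frac12\|A-\widetilde Y\|_F^2$ we have
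$\nabla\mathcal L(\hat Y)=\Delta-G-E$. By \eqref{eq:opt} and \eqref{eq:noise},
\[
\|\Delta\|_F^2\le\langle G,\Delta\rangle+\langle E,\Delta\rangle
\le12\alpha\beta\sqrt{rnd_1d_2}+\tfrac12\|E\|_F^2+\tfrac12\|\Delta\|_F^2 .
\]
Rearranging gives the claim.
\end{proof}

The choice $n=d_1+d_2$ gives \cite[Theorem 4.4 and Corollary 4.7]{ZS}.

\subsection{Nonlinear recovery}\label{sec:nonlinear}
We now turn to observations made after the ReLU. Let $f$ be the distribution
function of $\mathcal N(0,\sigma^2)$. The estimator of \cite{ZS} solves
\begin{equation}\label{eq:P}
\max_{N\in\Omega}\ \sum_{Z_{ij}>0}\log\Bigl(\frac1{\sqrt{2\pi}\sigma}
e^{-(Z_{ij}-(\Xc N)_{ij})^2/(2\sigma^2)}\Bigr)
+\sum_{Z_{ij}=0}\log\bigl(1-f((\Xc N)_{ij})\bigr).\tag{$P$}
\end{equation}

\begin{theorem}[Nonlinear Recovery Theorem]\label{thm:nonlinear}
Suppose $M\in\Omega$ and $Z=\rho(\Xc M+G)$, where $G$ has independent
$\mathcal N(0,\sigma^2)$ entries. Let $n\ge k+d_2$. With probability at least
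$1-e^{-2n}$, every solution $\hat M$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:main}
\frac{\|\Xc M-\Xc\hat M\|_F^2}{d_1d_2}\le
24\,\alpha\sigma\,e^{\alpha^2/(2\sigma^2)}\sqrt{\frac{rn}{d_1d_2}} .
\end{equation}
\end{theorem}

\begin{proof}
Dividing $M,N,G,Z$ and $\alpha$ by $\sigma$, we may assume $\sigma=1$. Let
$\phi$ be the standard normal density and $Q(t)=\int_t^\infty\phi=1-f(t)$. Then
$\hat Y$ minimizes $\mathcal L(A)=\sum_{i,j}\ell_{ij}(A_{ij})$ over $\Psi$, where
\[
\ell_{ij}(t)=
\begin{cases}
\frac12(t-Z_{ij})^2,& Z_{ij}>0,\\
-\log Q(t),& Z_{ij}=0.
\end{cases}
\]

\emph{Step I: the gradient.} We claim that $S:=-\nabla\mathcal L(Y)$ equals
$\E[G\mid Z]$. As the entries are independent, it suffices to check that
$S_{ij}=\E[G_{ij}\mid Z_{ij}]$. If $Z_{ij}>0$, both sides equal
$Z_{ij}-Y_{ij}$. On the event $\{Z_{ij}=0\}=\{G_{ij}\le-Y_{ij}\}$,
\[
\E[G_{ij}\mid Z_{ij}]=\frac1{Q(Y_{ij})}\int_{-\infty}^{-Y_{ij}}s\phi(s)\,ds
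=-\frac{\phi(Y_{ij})}{Q(Y_{ij})}=S_{ij}.
\]
Jensen's inequality now gives
$\E e^{\langle A,S\rangle}\le\E e^{\langle A,G\rangle}=e^{\|A\|_F^2/2}$ for every
$A$. Thus $S$ is $1$-sub-Gaussian.

\emph{Step II: the curvature.} We claim that
$\ell_{ij}''(t)\ge\frac12e^{-t^2/2}$ for all $t$. If $Z_{ij}>0$, then
$\ell_{ij}''=1$. If $Z_{ij}=0$, note that $\phi(t)-tQ(t)$ has derivative $-Q(t)$
and vanishes at $+\infty$. Using $\phi\le\phi(0)$ and $Q\phi=-\frac12(Q^2)'$, we
get
\begin{equation}\label{eq:curv}
\phi(t)-tQ(t)=\int_t^\infty Q\ \ge\ \frac1{\phi(0)}\int_t^\infty Q\phi
=\frac{Q(t)^2}{2\phi(0)} .
\end{equation}
Therefore
\[
\ell_{ij}''(t)=\phi(t)\,\frac{\phi(t)-tQ(t)}{Q(t)^2}
\ge\frac{\phi(t)}{2\phi(0)}=\tfrac12e^{-t^2/2}.
\]

\emph{Conclusion.} All entries of $Y$ and $\hat Y$ lie in $[-\alpha,\alpha]$.
Hence, with probability at least $1-e^{-2n}$,
\begin{equation}\label{eq:chain}
\tfrac12e^{-\alpha^2/2}\|\Delta\|_F^2
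\le\langle\nabla\mathcal L(\hat Y)-\nabla\mathcal L(Y),\Delta\rangle
\le\langle S,\Delta\rangle
\le6\sqrt n\,\|\Delta\|_*
\le12\alpha\sqrt{rnd_1d_2}.
\end{equation}
The first inequality is Step II with the mean value theorem in each entry. The
third is Step I with \eqref{eq:noise}, and the other two are \eqref{eq:opt}.
Rearranging gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
In \cite[Theorem 4.9]{ZS}, $\Xc$ has full column rank and $\Xc M$ is
approximately rank-$r$ with $\|\Xc M\|_\infty\le\alpha$, so that $M\in\Omega$.
With its constants written out, that theorem bounds the left side of
\eqref{eq:main} by
\[
16\pi C\,\alpha(\alpha+\sigma)\,e^{\alpha^2/(2\sigma^2)}
\max\bigl\{2\sqrt{\log(d_1d_2)},\,8\bigr\}\sqrt{\frac{r(d_1+d_2)}{d_1d_2}},
\]
outside an event of probability at most
$\frac K{d_1+d_2}+\bigl(2\sqrt{2\pi}\,d_1d_2\sqrt{\log(d_1d_2)}\bigr)^{-1}$, for
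absolute constants $C$ and $K$. Take $n=d_1+d_2$ in
Theorem~\ref{thm:nonlinear}. Since $24\sigma\le128\pi(\alpha+\sigma)$ and
$e^{-2n}\le1/n$, the original statement follows with $C=K=1$, for all values of
the parameters.
\end{remark}

\begin{remark}[Error in the activations]\label{rem:act}
The exponential factor is not needed if the error is measured after the ReLU.
Again let $\sigma=1$. For $t\ge0$ we have $\phi\le\phi(t)$ on $[t,\infty)$, so
$\phi(t)$ can replace $\phi(0)$ in \eqref{eq:curv}. Thus
$\ell_{ij}''\ge\frac12$ on $[0,\infty)$, while $\ell_{ij}''\ge0$ everywhere. For
$a\le b$ it follows that
\[
(b-a)\bigl(\ell_{ij}'(b)-\ell_{ij}'(a)\bigr)
\ge\tfrac12(b-a)\bigl(\rho(b)-\rho(a)\bigr)
\ge\tfrac12\bigl(\rho(b)-\rho(a)\bigr)^2 .
\]
So the first term of \eqref{eq:chain} can be replaced by
$\frac12\|\rho(\hat Y)-\rho(Y)\|_F^2$. Undoing the scaling, we obtain on the same
event
\[
\frac{\|\rho(\Xc M)-\rho(\Xc\hat M)\|_F^2}{d_1d_2}\le
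24\,\alpha\sigma\sqrt{\frac{rn}{d_1d_2}} .
\]
\end{remark}

\section{Future Work}

\emph{Other activation functions.} Fisher's identity is not special to the ReLU.
For other activations, the main question is therefore whether the likelihood has
curvature as in Step II.

\emph{Several layers.} Remark~\ref{rem:act} controls the quantity that one layer
passes to the next. It would be interesting to propagate this bound through a
network in which the input to each layer depends on the noise in earlier ones.

\appendix

\section{A Standard Lemma for the Recovery Theorems}\label{app:net}

The following is the textbook net argument for the norm of a random matrix
\cite[Section 4.4]{Vershynin}, with explicit constants.

\begin{lemma}\label{lem:net}
If $S\in\R^{d_1\times d_2}$ is $\tau$-sub-Gaussian and $n\ge k+d_2$, then
\eqref{eq:noise} holds with probability at least $1-e^{-2n}$.
\end{lemma}

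\begin{proof}
Let the columns of $U\in\R^{d_1\times k}$ be an orthonormal basis of the range
of $\Xc$. Then
\[
\langle S,\Xc N\rangle=\langle U^\top S,U^\top\Xc N\rangle
\le\|U^\top S\|_\op\|\Xc N\|_*,
\]
so it suffices to show $\|U^\top S\|_\op\le6\tau\sqrt n$. By comparing volumes,
the unit spheres of $\R^k$ and $\R^{d_2}$ have $\frac14$-nets with at most $9^k$
and $9^{d_2}$ points. Approximating the top singular vectors of $U^\top S$ by
points $u,v$ of these nets gives
\[
\|U^\top S\|_\op\le\max_{u,v}\,\langle Uuv^\top,S\rangle
+\tfrac12\|U^\top S\|_\op .
\]
Since $\|Uuv^\top\|_F=1$, Chernoff's bound shows that each
$\langle Uuv^\top,S\rangle$ exceeds $3\tau\sqrt n$ with probability at most
$e^{-9n/2}$. A union bound finishes the proof, because
$9^ne^{-9n/2}\le e^{-2n}$.
\end{proof}

\end{document}
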